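\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}

\title{Multi-source predictive inference with unreliable sources:\\ sharp limits under arbitrary heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

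\begin{abstract}
Methods for prediction from heterogeneous sources commonly assume that all sources share the conditional law of the response. We determine what is achievable when this assumption fails at $r$ unknown sources, whose responses may be arbitrary. For every placement of the $n$ features across sources, every test distribution and every $r$, we identify the minimax error in test-conditional coverage up to a factor $\log^2n$. The true conditional law is assumed to be H\"older of order $\beta\le1$ in the features; all $\beta>0$ are covered when the test distribution is doubling. The answer is a variational formula in the local sample counts of the sources. One procedure attains it without knowing $r$ or the test distribution, although it is not computationally efficient. The formula replaces the envelope of Hore, Chatterjee and Choudhury by a trimmed envelope and yields a three-term rate that quantifies the price of heterogeneity. We also show that localization can be polynomially suboptimal: a source must be judged by its behavior far from the test point.
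\end{abstract}

\noindent\textbf{Keywords:} Multi-source predictive inference, conditional coverage, covariate shift, untrusted batches, minimax rates

\section{Introduction}

Several data sources can together describe a population that none of them describes alone. Hore, Chatterjee and Choudhury \cite{HCC} turn this observation into a prediction method, \texttt{MS-RLCP}. It finds the source that is best represented near the test point and runs randomly localized conformal prediction \cite{HB} there. Its guarantee is stated through the \emph{envelope}, the normalized pointwise maximum of the source feature densities.

That analysis requires every source to have the same conditional law of the response. The more sources there are, the less plausible this becomes: a hospital may code outcomes differently, or a sensor may be miscalibrated. Heterogeneity also makes such failures hard to find. A source can be checked only where other sources have data, so it is least checkable where it is most useful. We therefore ask: \emph{how much of the local information in heterogeneous sources remains usable when some sources cannot be trusted, and how should it be combined?}

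\subsection{Problem setup}

Let $\cX=[0,1)^d$ with the supremum norm. Source $k\in[K]$ holds $n_k\ge1$ features $X_{i,k}\in\cX$, and $n=\sum_kn_k\ge2$. We condition on the features and assume nothing about them. Write $N_k(E)$ for the number of features of source $k$ in a set $E$.

The \emph{clean} responses $Y_{i,k}\in\R$ are independent, with distribution functions $F(\cdot\mid X_{i,k})$. They may also be the values of a fixed real-valued score. The \emph{reported} responses equal the clean ones, except at an unknown set of at most $r$ \emph{unreliable} sources. An adversary chooses this set and its reports, possibly at random, after seeing $F$ and all the clean data. An independent test point has $X_{n+1}\sim T$ and $Y_{n+1}\sim F(\cdot\mid X_{n+1})$.

Informative conditional coverage requires some regularity \cite{Vovk,LW}. For $\beta>0$, let $p=\lceil\beta\rceil-1$, and let $[g]_\beta$ be the largest $(\beta-p)$-H\"older constant among the partial derivatives of $g$ of order $p$. We assume that $F$ belongs to
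\[
\cF=\bigl\{F:\ F(\cdot\mid x)\text{ is a continuous distribution function for all }x,\ \ [F(t\mid\cdot)]_\beta\le L\text{ for all }t\bigr\}.
\]
For $\beta\le1$ this is H\"older continuity in Kolmogorov distance, a quantitative form of condition (A5) in \cite{HCC}.

Fix $\alpha\in(0,1/2)$. A procedure maps the reported data, and possibly external randomness, to intervals $\hat C(x)$. Write $F(I\mid x)$ for the conditional probability of an interval $I$. The error in test-conditional coverage and its minimax value are
\[
\Err(\hat C)=\int\bigl\{F(\hat C(x)\mid x)-(1-\alpha)\bigr\}^2\,dT(x),
\qquad
\cM_r(T)=\inf_{\hat C}\ \sup_{F\in\cF}\ \sup_{\text{adversary}}\ \E\,\Err(\hat C).
\]
Procedures in the infimum may know $r$ and $T$. Constants $c,C>0$ depend only on $d,\beta,L,\alpha$ and, when $\beta>1$, on the constant $D$ in Assumption~\ref{as:T}. They never depend on $K$, $r$ or the features.

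\subsection{Related work}

\paragraph{Multi-source conformal prediction.}
Coverage under mixtures of sources is studied in \cite{Lu,YJ}, and \cite{HCC} goes beyond mixtures. Kang et al.\ \cite{Kang} bound marginal coverage in the presence of malicious clients, in terms of the disparity among benign clients. These works do not determine the best attainable conditional coverage.

\paragraph{Nonparametric rates under covariate shift.}
When all data are reliable, rates are governed by local sample counts \cite{Gaiffas,KM,SZ}; see \cite{Xu} for recent work with many sources. Our formula at $r=0$ is of this familiar type. The contribution here is the case $r\ge1$.

\paragraph{Untrusted batches.}
Contamination of whole sources was studied by Qiao and Valiant \cite{QV}, and later in \cite{JO,Kon}, with reliable sources that are identically distributed or nearly so. Related work treats unequal batch sizes \cite{ChenRL}, vectors with missing entries \cite{HR} and contaminated multi-task learning \cite{TLA}. Zhao and Wan \cite{ZW} find the rate of Lipschitz regression under a regular design when individual responses are corrupted. We know of no earlier characterization for arbitrary source designs.

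\paragraph{Redundancy.}
In noiseless problems, tolerating $r$ faulty agents is equivalent to surviving the deletion of $2r$ of them. This principle from coding theory appears in secure state estimation \cite{FTD} and distributed optimization \cite{GV}. With noise, deletion is only part of the answer.

\subsection{Our approach}

We define a quantity $\cR_r(T)$ from the counts $N_k$ and the test distribution alone (Definition~\ref{def:R}). Our main result is that, if $\beta\le1$ or $T$ is doubling,
\begin{equation}\label{eq:main}
c\,\cR_r(T)\ \le\ \cM_r(T)\ \le\ C\log^2n\ \cR_r(T).
\end{equation}
\begin{itemize}
\item \textbf{Optimality for each configuration.} The bounds match for each placement of the features, with the same $r$ on both sides. This matters because one more unreliable source can take the risk from nearly zero to a constant.
\item \textbf{One procedure for all $r$ and $T$.} The procedure rewrites as few sources as possible until the data pass a family of residual checks.
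\item \textbf{Limits of localization.} Selecting one source from the features costs at least order $r/K$ at any sample size. On some designs, every rule that uses only the responses near the test point loses a power of $n$.
\end{itemize}
The construction draws on minimum distance estimation \cite{DL,ZJS}, multiscale residual criteria \cite{DK}, Huber's clipped tests \cite{Huber} and estimation by testing \cite{Birge}. The lower bound builds on Assouad's method and the usual coupling argument for contamination, as in \cite{QV}. The main new step is Lemma~\ref{lem:key}, which converts any error that survives the checks into a strategy for the adversary.

\section{Multi-Source Prediction by Minimal Repair}

\subsection{A Structured Setting without Noise}\label{sec:warm}

Suppose that there are finitely many regions, and that each source observes the conditional law exactly in the regions it visits. Discard a smallest set of sources so that the others never contradict each other, and believe the others. Discarding the unreliable sources would suffice, so at most $r$ are discarded. The answer in a region can then be wrong or missing only if each visitor is unreliable or discarded. There are at most $2r$ such sources.

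For example, take one region for each pair of sources, and let $r=1$. The unreliable source can contradict its partner in $K-1$ regions. Within any one of these, the two reports are equally credible. Yet two contradictions already identify the culprit, so the rule above errs in at most one region. To use this idea with noisy data, we need a suitable notion of contradiction.

\subsection{Patches and probes}

For a half-open dyadic cube $Q\subseteq\cX$ of side $h_Q$, let $Q^+=\{x\in\cX:\mathrm{dist}(x,Q)<h_Q\}$.

A \emph{patch system} is a finite family $(Q_j,v_j)_{j\in[m]}$, $m\ge1$, of dyadic cubes with sides $h_j$ and \emph{heights} $0<v_j\le h_j^\beta$, such that the sets $Q_j^+$ are disjoint. It describes a change of size $v_j$ in the conditional law near each $Q_j$. Its \emph{strength} at source $k$ is the signal-to-noise ratio
\begin{equation}\label{eq:a}
a_k=\Bigl(\sum_{j}v_j^2\,N_k(Q_j^+)\Bigr)^{1/2}.
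\end{equation}

Let $h_*$ be the largest dyadic side with $h_*^{2\beta}\le1/n$, and let $\Gamma$ be the number of dyadic cubes of side at least $h_*$. Set $\ell=4\log(4\Gamma n^3)$, so that $1\le\ell\le C\log n$.

A \emph{probe} is a patch system with $h_j\ge h_*$ and $v_j=h_j^\beta$, together with signs $\sigma_j\in\{\pm1\}$ and thresholds $t_j\in\R$. Given responses $y=(y_{i,k})$ and a candidate law $F$, the standardized residual of source $k$ along the probe is
\[
Z_k=\frac1{a_k}\sum_j\sigma_jv_j\sum_{i:\,X_{i,k}\in Q_j^+}\bigl(\one\{y_{i,k}\le t_j\}-F(t_j\mid X_{i,k})\bigr),
\]
with $Z_k=0$ if $a_k=0$. The sources in $\cL=\{k:a_k^2\le8\ell\}$ are called \emph{light} for this probe.

\subsection{The procedure}

\paragraph{Step I: Residual Checks.}
We say that $y$ \emph{fits} $F$ if, for every probe (with any number $m$ of patches) and every $\tau\in\{a_1,\dots,a_K\}$, the clipped weights $w_k=\min(a_k,\tau)$ satisfy
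\begin{align}
\Bigl(\sum_{k\in U}w_kZ_k\Bigr)^2&\le\ell\,(m+|U|)\sum_{k\in U}w_k^2\qquad\text{for all }U\subseteq[K],\label{eq:F1}\\
\Bigl(\sum_{k\in\cL}w_kZ_k\Bigr)^2&\le\ell\,m\sum_{k\in\cL}w_k^2.\label{eq:F2}
\end{align}

\paragraph{Step II: Minimal Repair and Prediction.}
Among all pairs $(y',F')$ such that $F'\in\cF$ and $y'$ fits $F'$, choose one for which $y'$ differs from the reported responses at the fewest sources. Call its second component $\hat F$, and return
\begin{equation}\label{eq:C}
\hat C_n(x)=\bigl[\hat F^{-1}(\alpha/2\mid x),\ \hat F^{-1}(1-\alpha/2\mid x)\bigr].
\end{equation}

\begin{remark}
Fitting pairs exist by Lemma~\ref{lem:fit}, and the choice can be made measurably. Indeed, $\cF$ and the checks are invariant under increasing bijections of $\R$. It suffices to fix one solution for each of the finitely many orderings of the responses, ties included, and to transport it by a piecewise linear bijection.
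\end{remark}

\subsection{Role of the two checks}

Check \eqref{eq:F1} applies to any set of sources, but pays $|U|$ for the freedom to choose it. Check \eqref{eq:F2} pays nothing of the kind, because the probe determines $\cL$. Subtracting the first from the second controls all light sources but a few, at a price that depends only on those few. Clipping limits the influence of each of them. Probes have many patches because an unreliable source can spread a small bias over many places.

\section{Theoretical Guarantees}\label{sec:theory}

We begin with the quantity that governs the problem.

\begin{definition}\label{def:R}
For real $r\ge0$, a patch system is \emph{$r$-concealable} if some $A\subseteq[K]$ satisfies
\begin{equation}\label{eq:conceal}
\sum_{k\in A}\min(1,a_k)\le2r
\qquad\text{and}\qquad
v_j^2\sum_{k\notin A}N_k(Q_j^+)\le1\quad\text{for every }j.
\end{equation}
The \emph{concealable error} $\cR_r(T)$ is the supremum of $\sum_jv_j^2\,T(Q_j)$ over all $r$-concealable systems.
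\end{definition}

The definition describes three ways in which a source can fail to reveal a change.

\smallskip\noindent\textbf{(a)} A source in $A$ with $a_k\ge1$ can see the change and has to be overwritten. This costs one unit.

\smallskip\noindent\textbf{(b)} A source in $A$ with $a_k<1$ has to be overwritten only with probability of order $a_k$. The information lost is of order $a_k^2$, but the cost is $a_k$.

\smallskip\noindent\textbf{(c)} The sources outside $A$ are left alone. Together they have too few observations to resolve any single patch.

\smallskip
The single patch $(\cX,n^{-1/2})$ shows that $\cR_r(T)\ge1/n$. For bounded $r$, the following lemma reduces $\cR_r$ to a deletion problem. Write $\cR_0^{-S}$ for $\cR_0$ computed without the sources in $S$.

\begin{lemma}\label{lem:del}
For an integer $r\ge0$, let $\mathcal D_r(T)=\max_{|S|\le2r}\cR_0^{-S}(T)$. Then $\mathcal D_r(T)\le\cR_r(T)\le(2r+1)\mathcal D_r(T)$. Moreover, if $N_{(1)}\ge\dots\ge N_{(K)}$ are the ordered counts and $1/0=\infty$, then
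\[
\mathcal D_r(\delta_x)=\sup_{Q\ni x}\ \min\Bigl\{h_Q^{2\beta},\ \Bigl(\sum_{j>2r}N_{(j)}(Q^+)\Bigr)^{-1}\Bigr\}.
\]
\end{lemma}

For equal sample sizes, the envelope of \cite{HCC} corresponds to $N_{(1)}$. At a single test point it is replaced by the \emph{trimmed envelope} $\sum_{j>2r}N_{(j)}$, which omits the $2r$ best represented sources. For general $T$ the same set $S$ is deleted everywhere, so the risk can be far below the average of the pointwise risks.

\subsection{Finite-sample bound on coverage}

\begin{assumption}\label{as:T}
Either $\beta\le1$, or $T$ is doubling: for a fixed $D$, every dyadic cube carries at least a fraction $1/D$ of the $T$-mass of its parent.
\end{assumption}

For $\beta\le1$ this places no restriction on $T$, not even absolute continuity.

\begin{theorem}\label{thm:upper}
Let $F\in\cF$. There is an event of probability at least $1-1/n$, determined by the clean responses, on which
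\begin{equation}\label{eq:upper}
\int\sup_t\bigl|\hat F(t\mid x)-F(t\mid x)\bigr|^2\,dT(x)\le C\log^2n\ \cR_r(T)
\end{equation}
holds simultaneously for all integers $r\ge0$, all alterations of at most $r$ sources and all $T$ satisfying Assumption~\ref{as:T}. Consequently, against any adversary with at most $r$ sources, $\E\,\Err(\hat C_n)\le C\log^2n\,\cR_r(T)$ and
\[
\bigl|\P\bigl(Y_{n+1}\in\hat C_n(X_{n+1})\bigr)-(1-\alpha)\bigr|\le C\log n\,\sqrt{\cR_r(T)}.
\]
\end{theorem}

Inequality \eqref{eq:upper} also controls efficiency. The endpoints of $\hat C_n(x)$ are true conditional quantiles whose levels are within $\sup_t|\hat F(t\mid x)-F(t\mid x)|$ of $\alpha/2$ and $1-\alpha/2$.

\subsection{Matching lower bound}

Call an adversary \emph{oblivious} if it draws the unreliable set and its reports independently of the clean responses.

\begin{theorem}\label{thm:lower}
For all $\beta>0$, all features, all $T$ and all integers $r\ge0$:
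\begin{enumerate}
\item[(i)] $\cM_r(T)\ge c\,\cR_r(T)$;
\item[(ii)] against oblivious adversaries, the minimax risk is at least $c\,\cR_{r/2}(T)/\log n$.
\end{enumerate}
\end{theorem}

Part (i) completes the proof of \eqref{eq:main}. By part (ii), access to the clean data is worth at most a factor of two in $r$, together with logarithmic factors in the risk.

\subsection{The price of heterogeneity}

We next hold the pooled feature distribution fixed and vary how it is divided among the sources.

\begin{corollary}\label{cor:rate}
Let $\beta>0$ and let $T$ be uniform. Suppose that the features are independent, and that source $k$ draws $n/K$ of them from a density $f_k$, where $K^{-1}\sum_kf_k\equiv1$ and $\max_kf_k\le B$. For an integer $r\le K/(100B)$, put
\[
\rho=n^{-\frac{2\beta}{2\beta+d}}+\Bigl(\frac rn\Bigr)^{\frac{2\beta+d}{\beta+d}}+\frac{B\,r^2}{K\,n}.
\]
Then $\E\,\cM_r(T)\le C\rho\log^6n$, with the expectation taken over the features. Conversely, suppose that $\cX$ is split into $B$ equal dyadic cubes, that $K/B$ sources are uniform on each, and that $n/K\ge B^{2\beta/d}$. Then $\E\,\cM_r(T)\ge c\rho$.
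\end{corollary}

In the last design, $B=\int\max_kf_k$ is exactly the normalizing constant of the envelope in \cite{HCC}. The first term of $\rho$ is the rate for clean pooled data. The second is the cost of $r$ individual outliers; for $K=n$ and $B=\beta=1$, the rate $\rho$ is that of \cite{ZW}. The third is the cost of outliers that arrive as whole sources. Its exponents do not depend on the dimension, and it is linear in $B$. The last two terms are at most $r/n$, so they are negligible when $r\le n^{d/(2\beta+d)}$.

\subsection{Limits of selection and localization}

A \emph{selection rule} picks one source for each $x$, using only features and external randomness, and then uses only the responses of that source. This includes \texttt{MS-RLCP} whenever its sets are intervals.

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item[(i)] For all features, all $T$ and all $r\le K$, every selection rule has worst-case risk at least $c\,r/K$.
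\item[(ii)] Let $d=r=1$, $\beta\le1$, $K\ge3$ and $M=\binom K2$. Index the points $0,1/M,\dots,(M-1)/M$ as $x_e$, where $e$ ranges over the pairs of sources. Let each member of $e$ hold $\lceil M^{1+2\beta}\rceil$ observations at $x_e$, and let $T$ be uniform on these points. Then \eqref{eq:C} has risk at most $CK^{-2-4\beta}\log^2K$. Every procedure whose interval at $x_e$ uses no responses from other locations has worst-case risk at least $cK^{-1-4\beta}$.
\end{enumerate}
Both lower bounds hold even if the unreliable sources simply sample from another member of $\cF$.
\end{theorem}

In (ii), $K$ is of order $n^{1/(4+4\beta)}$, so the loss is polynomial in $n$. It applies to any local weighting, local median or local vote of the sources.

\section{Discussion}

The concealable error determines, up to logarithms, how well one can predict from heterogeneous sources when some of them are unreliable. It shows that overlap between sources is valuable even far from the test point, because overlap is what exposes an unreliable source.

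The result has several limitations. Step II is an exhaustive search, and we do not know whether \eqref{eq:main} can be attained in polynomial time. The procedure uses $(\beta,L)$ and trusts the reported features. The marginal guarantee of \cite{HCC} assumes smooth density ratios and allows any conditional law, whereas ours assumes a smooth conditional law and allows any features. The exact logarithmic factor remains open, as does the case of $\beta>1$ with a test distribution that is not doubling.

\appendix

\section{Proof of the finite-sample bound}

For $F,F'\in\cF$, write $G(t,x)=F'(t\mid x)-F(t\mid x)$ and $\Delta(x)=\sup_t|G(t,x)|$. A probe \emph{separates} $F$ and $F'$ if $\sigma_jG(t_j,x)\ge v_j$ for all $j$ and all $x\in Q_j^+$. Every nonempty subfamily of a separating probe is again a separating probe.

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the three lemmas proved below. By Lemma~\ref{lem:fit}, the clean responses $y$ fit $F$ with probability at least $1-1/n$. Work on this event, and suppose that at most $r$ sources were altered. Then $(y,F)$ is a candidate in Step II, so the chosen pair $(y',\hat F)$ rewrites at most $r$ sources. Hence $y$ and $y'$ differ at no more than $2r$ sources. Take $F'=\hat F$.

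Consider a separating probe, ordered so that $u_j=v_j^2T(Q_j)$ is nonincreasing. Applying Lemma~\ref{lem:key} to its first $m$ patches gives
\[
\frac m2\cdot\frac{u_m}{144\,\ell}\le\cR_r(T).
\]
A probe has at most $\Gamma$ patches, so
\[
\sum_ju_j\le288\,\ell\,(1+\log\Gamma)\,\cR_r(T)\le C\log^2n\,\cR_r(T).
\]
Lemma~\ref{lem:cover} and $\cR_r(T)\ge1/n$ now give \eqref{eq:upper}.

Since $\hat F(\cdot\mid x)$ is continuous, $\hat F(\hat C_n(x)\mid x)=1-\alpha$. Thus $|F(\hat C_n(x)\mid x)-(1-\alpha)|\le2\Delta(x)$. The exceptional event adds at most $1/n\le\cR_r(T)$ to the risk. The marginal bound follows from the Cauchy--Schwarz inequality. \qed

\subsection{Supporting lemmas and their proofs}

\begin{lemma}\label{lem:fit}
For $F\in\cF$, the clean responses fit $F$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
By continuity, there is a grid of $n^2+1$ points from $-\infty$ to $\infty$ such that $\sum_{i,k}F(t\mid X_{i,k})$ increases by $1/n$ between consecutive points.

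Each sum $\sum_{k\in U}w_kZ_k$ has the form
\[
\sum_{i,k}b_{i,k}\bigl(\one\{Y_{i,k}\le t_j\}-F(t_j\mid X_{i,k})\bigr),
\]
where $j$ is the patch with $X_{i,k}\in Q_j^+$, and $b_{i,k}=0$ if there is no such patch. The coefficients satisfy $\sigma_jb_{i,k}\ge0$ and $\|b\|_2^2=\sum_{k\in U}w_k^2$. Round $t_j$ up to the grid if $\sigma_j=1$, and down otherwise. By monotonicity, the original sum exceeds the rounded one by at most $\|b\|_1/n\le\|b\|_2$. Reversing all signs gives another probe, so it suffices to bound the rounded sums from above.

Put $\Theta=4\Gamma n^3$. Let $s=|U|\ge1$ for \eqref{eq:F1}, and $s=0$ for \eqref{eq:F2}. For given $m$ and $s$, the number of rounded sums is at most
\[
\{2\Gamma(n^2+1)\}^m\,K^{1+s}\le\Theta^{m+s}.
\]
Let $u^2=(m+s)\log\Theta\ge1$. By Hoeffding's inequality, each rounded sum exceeds $u\|b\|_2$ with probability at most $e^{-2u^2}=\Theta^{-2(m+s)}$. The total failure probability is therefore at most $\sum_{m\ge1,s\ge0}\Theta^{-(m+s)}\le2/\Theta\le1/n$. Outside this event every original sum has absolute value at most $2u\|b\|_2$, and $4u^2=\ell(m+s)$.
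\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $y$ fits $F$, that $y'$ fits $F'$, and that $y$ and $y'$ agree outside a set $S$ of at most $2r$ sources. Let a probe with $m$ patches separate $F$ and $F'$. Then at least $m/2$ of its patches, with heights $v_j/(12\sqrt\ell)$, form an $r$-concealable system.
\end{lemma}

\begin{proof}
Let $Z_k$ and $Z_k'$ be the residuals of $(y,F)$ and $(y',F')$. For $k\notin S$ the indicators cancel, so separation gives
\begin{equation}\label{eq:gap}
Z_k-Z_k'\ge a_k.
\end{equation}

\paragraph{Controlling the sources that are not light.}
Let $U=[K]\setminus(\cL\cup S)$ and $V=\sum_{k\in U}a_k^2$, so that $V\ge8\ell|U|$. Multiply \eqref{eq:gap} by $a_k$ and sum over $U$. Applying \eqref{eq:F1} with $\tau=\max_ka_k$ to both pairs gives $V\le2\sqrt{\ell(m+|U|)V}$. Hence $V\le4\ell m+V/2$, that is,
\begin{equation}\label{eq:heavy}
\sum_{k\notin\cL\cup S}a_k^2\le8\ell m.
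\end{equation}

\paragraph{Controlling the light sources.}
Order $\cL$ by increasing strength. Let $\cL_0$ be the longest initial segment with $\sum_{k\in\cL_0}a_k^2\le64\ell m$. Put $\cL_1=\cL\setminus\cL_0$ and $s=|S\cap\cL|$. We claim that
\begin{equation}\label{eq:light}
\sum_{k\in\cL_1}a_k\le10\,s\sqrt\ell.
\end{equation}
We may assume that $\cL_1$ is nonempty. Take $\tau=\min_{k\in\cL_1}a_k$. By the maximality of $\cL_0$, we have $\tau>0$ and
\[
W:=\sum_{k\in\cL}w_ka_k=\sum_{k\in\cL_0}a_k^2+\tau\sum_{k\in\cL_1}a_k>64\ell m.
\]
Use \eqref{eq:gap} on $\cL\setminus S$, and $w_ka_k\le\tau\sqrt{8\ell}$ on $\cL\cap S$. This gives
\[
W\le\sum_{k\in\cL}w_k(Z_k-Z_k')-\sum_{k\in\cL\cap S}w_k(Z_k-Z_k')+s\tau\sqrt{8\ell}.
\]
Since $\sum_{k\in\cL}w_k^2\le W$, check \eqref{eq:F2} bounds the first sum by $2\sqrt{\ell mW}$. Since $\sum_{k\in\cL\cap S}w_k^2\le\min(W,s\tau^2)$, check \eqref{eq:F1} bounds the absolute value of the second by $2\sqrt{\ell mW}+2s\tau\sqrt\ell$. Therefore
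\[
W\le4\sqrt{\ell mW}+5s\tau\sqrt\ell\le W/2+5s\tau\sqrt\ell.
\]
As $\tau\sum_{k\in\cL_1}a_k\le W$, this proves \eqref{eq:light}.

\paragraph{Constructing the concealable system.}
Let $A=(S\setminus\cL)\cup\cL_1$. By \eqref{eq:light},
\[
\sum_{k\in A}\min\Bigl(1,\frac{a_k}{12\sqrt\ell}\Bigr)\le|S\setminus\cL|+s=|S|\le2r.
\]
By \eqref{eq:heavy} and the definition of $\cL_0$,
\[
\sum_{j=1}^mv_j^2\sum_{k\notin A}N_k(Q_j^+)=\sum_{k\notin A}a_k^2\le72\ell m.
\]
So at least $m/2$ indices $j$ satisfy $v_j^2\sum_{k\notin A}N_k(Q_j^+)\le144\ell$. Keep these patches and divide their heights by $12\sqrt\ell$. Removing patches can only lower the strengths, so both conditions in \eqref{eq:conceal} hold.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $F,F'\in\cF$ and let Assumption~\ref{as:T} hold. There is a collection of at most $C$ separating probes such that
\[
\int\Delta^2\,dT\le\frac Cn+C\sum_{\text{probes}}\ \sum_jv_j^2\,T(Q_j).
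\]
\end{lemma}

\begin{proof}
We will choose a constant $\Lambda>1$ and a dyadic constant $\eta\le1$. Points with $\Delta(x)<\Lambda(h_*/\eta)^\beta$ contribute at most $C/n$ to the integral. For any other $x$, let $Q(x)$ be the dyadic cube containing $x$ whose side $h$ satisfies
\[
\Lambda h^\beta\le\Delta(x)<\Lambda(2h)^\beta.
\]
Then $h_*/\eta\le h<1$. For each cube $Q$ obtained in this way, fix a point $x_Q$ with $Q(x_Q)=Q$ and a threshold $t_Q$ with $|G(t_Q,x_Q)|\ge(\Lambda-1)h_Q^\beta$.

\paragraph{The case $\beta\le1$.}
Take $\eta=1$ and $\Lambda=4L+2$. For $x\in Q^+$ and every $t$, we have $|G(t,x)-G(t,x_Q)|\le4Lh_Q^\beta$. So on $Q^+$ the function $G(t_Q,\cdot)$ has constant sign and absolute value at least $h_Q^\beta$, and
\[
h_Q^\beta\le\Delta\le3\Lambda h_Q^\beta.
\]
Consequently, two cubes with intersecting enlargements have sides within a factor $(3\Lambda)^{1/\beta}$.

Choose an integer $J$ with $2^{J\beta}>3\Lambda$. Color each cube by its dyadic level modulo $J$ and its integer coordinates modulo $3$. Cubes of the same color have disjoint enlargements, so each nonempty color class is a separating probe. There are at most $3^dJ$ classes. The bound follows from $\Delta(x)\le2\Lambda h_{Q(x)}^\beta$.

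\paragraph{The case of doubling $T$.}
By Taylor's theorem, on any cube of side $h$ the function $G(t,\cdot)$ is within $C_1h^\beta$ of a polynomial $P$ of degree at most $p$. By equivalence of norms, $\sup_Q\|\nabla P\|\le Ch_Q^{-1}\sup_Q|P|$. Hence, for a small dyadic $\eta$ depending only on $d$ and $p$, there is a dyadic cube $\tilde Q$ of side $\eta h_Q$ with $\tilde Q^+\subseteq Q$ and $|P|\ge\frac12\sup_Q|P|$ on $\tilde Q^+$.

Take $\Lambda=3C_1+3$, and keep only those cubes $Q(x)$ that are maximal under inclusion. They are disjoint, and $\Delta<\Lambda(2h_Q)^\beta$ throughout each of them. For $t=t_Q$, the polynomial satisfies $\sup_Q|P|\ge(2C_1+2)h_Q^\beta$. Thus $G(t_Q,\cdot)$ has constant sign and absolute value at least $h_Q^\beta$ on the connected set $\tilde Q^+$. The cubes $\tilde Q$ therefore form one separating probe. Doubling gives $h_Q^{2\beta}T(Q)\le Ch_{\tilde Q}^{2\beta}T(\tilde Q)$, which completes the proof.
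\end{proof}

\section{Proof of the lower bound}

\subsection{A family of conditional laws}\label{app:family}

On $[0,1]$, let $\psi=\one_{[\alpha,1-\alpha]}-(1-2\alpha)$. Then $\int\psi=0$ and $|\psi|\le1$. For $|u|\le1/2$, let $\nu_u$ have density $1+u\psi$ on $[0,1]$. Put $\kappa=\alpha(1-2\alpha)$. We claim that every interval $I$ satisfies
\begin{equation}\label{eq:sep}
\{\nu_u(I)-(1-\alpha)\}^2+\{\nu_{-u}(I)-(1-\alpha)\}^2\ge\kappa^2u^2.
\end{equation}
To see this, assume $I\subseteq[0,1]$ and let $\delta=\bigl||I|-(1-\alpha)\bigr|$. If $\delta=0$, then $I$ contains $(\alpha,1-\alpha)$ and $\int_I\psi=\kappa$. In general, extending or shortening $I$ gives $\int_I\psi\ge\kappa-\delta$. The larger of the two deviations in \eqref{eq:sep} equals $\delta+|u\int_I\psi|$, which is at least $\kappa|u|$.

Fix a smooth $\phi:\R^d\to[0,1]$ that equals one on $[0,1]^d$ and has compact support in $(-1,2)^d$. Let $0<\epsilon\le\epsilon_0:=\min\{1/4,L/(2[\phi]_\beta)\}$. Given a patch system whose cubes have lower corners $z_j$, and given $\theta\in\{\pm1\}^m$, define
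\[
f_\theta(x)=\epsilon\sum_j\theta_jv_j\,\phi\bigl((x-z_j)/h_j\bigr).
\]
Let $F_\theta(\cdot\mid x)$ be the distribution function of $\nu_{f_\theta(x)}$. The summands have disjoint supports in $\cX$ and $v_j\le h_j^\beta$. Hence $[f_\theta]_\beta\le2\epsilon[\phi]_\beta\le L$ and $F_\theta\in\cF$.

Let $P_{\theta,k}$ be the law of the clean responses of source $k$ under $F_\theta$. We have $\mathrm{KL}(\nu_u\|\nu_{u'})\le\chi^2(\nu_u\|\nu_{u'})\le2(u-u')^2$. Pinsker's inequality then gives, for any $U\subseteq[K]$,
\begin{equation}\label{eq:tv}
\TV\Bigl(\bigotimes_{k\in U}P_{\theta,k},\bigotimes_{k\in U}P_{\theta',k}\Bigr)\le\frac12\Bigl(\sum_{j:\,\theta_j\ne\theta_j'}v_j^2\sum_{k\in U}N_k(Q_j^+)\Bigr)^{1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Fix an $r$-concealable system with its set $A$. Let $S=\{k\in A:a_k\ge1\}$ and $\epsilon=\epsilon_0$. We construct two coupled instances.

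Draw $\theta$ uniformly, and draw the responses $y_{A^c}$ of the sources outside $A$ under $F_\theta$. Draw $\theta'$ from the posterior of $\theta$ given $y_{A^c}$, conditionally independently of $\theta$, and set $y'_{A^c}=y_{A^c}$. Then, independently for $k\in A$, draw $(y_k,y_k')$ from a maximal coupling of $P_{\theta,k}$ and $P_{\theta',k}$. Each of $(\theta,y)$ and $(\theta',y')$ consists of a uniform parameter and clean responses generated from that parameter.

The sign $\theta_j'$ is a randomized guess of $\theta_j$ based on $y_{A^c}$. By \eqref{eq:tv} and \eqref{eq:conceal}, flipping $\theta_j$ changes the law of $y_{A^c}$ by at most $1/2$ in total variation. Hence $\P(\theta_j\ne\theta_j')\ge1/4$.

Let $\Omega$ be the event that $y$ and $y'$ differ at no more than $2r$ sources. Given $(\theta,\theta',y_{A^c})$, the expected number of differing sources in $A\setminus S$ is at most
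\[
\frac12\sum_{k\in A\setminus S}a_k\le\frac12(2r-|S|).
\]
By Markov's inequality, $\P(\Omega\mid\theta,\theta',y_{A^c})\ge1/2$.

On $\Omega$, let $\tilde y$ agree with $y'$ at the first $r$ differing sources (or at all of them, if there are fewer), and with $y$ elsewhere. Then $\tilde y$ is within $r$ sources of both $y$ and $y'$.

Define an adversary as follows. Given $(\theta,y)$, it samples the remaining variables from their conditional law. It reports $\tilde y$ on $\Omega$, and $y$ otherwise. Define a second adversary in the same way from $(\theta',y')$. Run any procedure on both instances with the same external randomness. On $\Omega$ it returns the same intervals in both. By \eqref{eq:sep}, its two average risks sum to at least
\[
\sum_j\kappa^2\epsilon^2v_j^2\,T(Q_j)\,\P(\Omega,\ \theta_j\ne\theta_j')\ge\frac{\kappa^2\epsilon^2}8\sum_jv_j^2\,T(Q_j).
\]
Each average is at most the worst-case risk. Taking the supremum over systems proves the claim. \qed

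\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Fix an $(r/2)$-concealable system, and define $A$ and $S$ as above. Take $\epsilon=c_1/\sqrt{\log n}$, with $c_1$ so small that
\[
\epsilon\le\epsilon_0,\qquad\epsilon^2\le\frac1{32},\qquad e^{-1/(512\epsilon^2)}\le\frac1{16n}.
\]
Let $P_{0,k}$ be the law of $n_k$ independent uniform responses. If $a_k=0$, then $P_{\theta,k}=P_{0,k}$.

Consider $k\in A\setminus S$ with $a_k>0$, and put $\eta_k=a_k/16$. The log-likelihood ratio of $P_{\theta,k}$ to $P_{0,k}$ is at most $\sum_if_\theta(X_{i,k})\psi(Y_{i,k})$. Under $P_{\theta,k}$, this sum has mean at most $\epsilon^2a_k^2\le\eta_k/2$. By Hoeffding's inequality, it exceeds $\eta_k$ with probability at most $1/(16n)$. Since $(1-\eta_k)e^{\eta_k}\le1$, the positive part of $(1-\eta_k)P_{\theta,k}-P_{0,k}$ has mass at most $1/(16n)$.

The positive part of $P_{0,k}-(1-\eta_k)P_{\theta,k}$ has mass at least $\eta_k$. Normalizing it to a probability measure $H_{\theta,k}$, we obtain
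\[
\TV\bigl((1-\eta_k)P_{\theta,k}+\eta_kH_{\theta,k},\ P_{0,k}\bigr)\le\frac1{16n}.
\]

The adversary selects each such $k$ independently with probability $\eta_k$, and replaces its responses by a draw from $H_{\theta,k}$. It also replaces the responses of each $k\in S$ by a draw from $P_{0,k}$. If this would alter more than $r$ sources, it does nothing. That happens with probability at most $1/16$, because $\sum_k\eta_k\le(r-|S|)/16$. This adversary is oblivious.

For every $\theta$, the reports from $A$ are independent of the other responses, and their law is within $1/8$ of $\bigotimes_{k\in A}P_{0,k}$ in total variation. Flipping one sign $\theta_j$ therefore changes the law of all reports by at most $1/4+1/2=3/4$. Pair each $\theta$ with its flip in coordinate $j$ and apply \eqref{eq:sep} on $Q_j$. The risk averaged over $\theta$ is then at least $\frac18\kappa^2\epsilon^2\sum_jv_j^2T(Q_j)$. \qed

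\section{Proofs of the remaining results from Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:del}}

The first inequality follows by taking $A=S$. For the second, take an $r$-concealable system and let $S=\{k\in A:a_k\ge1\}$. Then $|S|\le2r$, and for every $j$,
\[
v_j^2\sum_{k\notin S}N_k(Q_j^+)\le1+\sum_{k\in A\setminus S}a_k^2\le1+2r.
\]
Dividing the heights by $\sqrt{2r+1}$ makes the system admissible for $\cR_0^{-S}$.

When $T=\delta_x$, only a patch containing $x$ contributes. For that patch, the best choice of $S$ removes the $2r$ largest counts. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

By \eqref{eq:main}, it suffices to prove $\E\,\cR_r(T)\le C\rho\log^4n$ in general, and $\E\,\cR_r(T)\ge c\rho$ for the block design. Write $N=\sum_kN_k$.

\paragraph{Upper bound.}
There are at most $2n$ dyadic cubes of side at least $n^{-1/d}$. We claim that, with probability at least $1-2/n$, both of the following hold.
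\begin{enumerate}
\item[(a)] $N(Q)\ge nh_Q^d/2$ whenever $nh_Q^d\ge64\log n$.
\item[(b)] For every union $E$ of $m\ge1$ dyadic cubes of side at least $n^{-1/d}$, and every $U\subseteq[K]$,
\[
\sum_{k\in U}N_k(E)\le2|U|\,\frac{nB\,T(E)}K+4(m+|U|)\log n.
\]
\end{enumerate}
Indeed, let $\xi$ be a sum of independent indicators. Then $\P(\xi<\E\xi/2)\le e^{-\E\xi/8}$ and $\P(\xi\ge2\E\xi+u)\le e^{-u}$. A union bound gives (a). It also gives (b), since there are at most $(2n)^mn^{|U|}$ choices for given $m$ and $|U|$. Off this event we use $\cR_r\le1$.

Take an $r$-concealable system. Patches with $v_j^2\le(64\log n/n)^{2\beta/(2\beta+d)}$ contribute at most $C\rho\log n$ in total. Every other patch satisfies $nh_j^dv_j^2>64\log n$, because $h_j^\beta\ge v_j$. Divide these patches into $O(\log^2n)$ classes, each with a common side and with heights within a factor of two.

Consider a class with $m$ cubes of side $h$, smallest height $v$, and union $E$ of volume $V=mh^d$. It suffices to show that $v^2V\le C\rho\log^2n$. Put $\mu=nBV/K$ and $\lambda=2\mu+4\log n$. We account for the features in $E$ as follows.
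\begin{itemize}
\item By (a), there are at least $nV/2$ of them.
\item By \eqref{eq:conceal}, the sources outside $A$ hold at most $m/v^2\le nV/16$.
\item By (b), any set $U$ holds at most $|U|\lambda+nV/16$. Hence the sources with $N_k(E)>2\lambda$ hold at most $nV/8$.
\end{itemize}
So the sources in $A$ with $N_k(E)\le2\lambda$ hold at least $nV/4$ features in $E$. The function $g(z)=\min(1,v\sqrt z)$ is concave and vanishes at zero. Therefore
\begin{equation}\label{eq:count}
2r\ge\sum_{k\in A}g\bigl(N_k(E)\bigr)\ge\frac{nV}4\cdot\frac{g(2\lambda)}{2\lambda}.
\end{equation}

If $\mu\ge\log n$, then $\lambda\le6\mu$. Since $g(z)/z$ is nonincreasing, \eqref{eq:count} gives $g(12\mu)\le96rB/K<1$. Thus $12v^2\mu\le(96rB/K)^2$, that is, $v^2V\le768\,Br^2/(Kn)$.

If $\mu<\log n$, then $1\le2\lambda\le12\log n$, and \eqref{eq:count} gives $vV\le96\,r\log n/n$. Since $v\le h^\beta\le V^{\beta/d}$,
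\[
v^2V\le(vV)^{\frac{2\beta+d}{\beta+d}}\le C\rho\log^2n.
\]

\paragraph{Lower bound.}
Let $h$ be the largest dyadic side not exceeding $n^{-1/(2\beta+d)}$. Take the cubes of side $h$ whose integer coordinates are multiples of $3$, with $v_j^2=\{h^{-2\beta}+N(Q_j^+)\}^{-1}$ and $A=\emptyset$. This system is concealable, and $\E N(Q_j^+)\le3^dh^{-2\beta}$. Jensen's inequality gives the first term of $\rho$.

For $r\ge1$, take one cube $Q$ of side $h$. Let $\zeta=\sum_kN_k(Q^+)^{1/2}$, $v=\min(h^\beta,2r/\zeta)$ and $A=[K]$. This system is concealable. If $\E\zeta\le Crh^{-\beta}$, then Markov's inequality gives $\E\,\cR_r(T)\ge ch^{2\beta+d}$. We verify this condition in two ranges.

First, $\E\zeta\le\E N(Q^+)\le3^dnh^d$, so the condition holds when $h^{\beta+d}\le r/n$.

Second, suppose that $h^{2\beta+d}\le Br^2/(Kn)$. The assumptions $r\le K/B$ and $n/K\ge B^{2\beta/d}$ imply $h\le B^{-1/d}$. So $Q^+$ meets at most $3^d$ blocks, and
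\[
\E\zeta\le C\,\frac KB\Bigl(\frac{nBh^d}K\Bigr)^{1/2}\le Crh^{-\beta}.
\]
Taking the largest dyadic $h$ in each range gives the other two terms. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

(i) Some set $S$ of $r$ sources contains the selected source with probability at least $r/K$, over $x\sim T$ and the external randomness. Let these sources report uniform responses. Let the true conditional law be either $\nu_{1/2}$ everywhere or $\nu_{-1/2}$ everywhere. When the selected source lies in $S$, the interval has the same law in both cases. By \eqref{eq:sep}, one of the two risks is at least $\kappa^2r/(8K)$.

(ii) Delete a set $S$ of at most two sources, and consider a system admissible for $\cR_0^{-S}$. A patch whose enlargement contains some $x_e$ with $e\ne S$ has $v_j^2\le M^{-1-2\beta}$. At most one other patch has positive $T$-mass. It contains only the location $x_S$, so its mass is $1/M$. Its side is at most $1/M$, since otherwise its enlargement would contain a neighboring location. Hence $\cR_0^{-S}(T)\le2M^{-1-2\beta}$. Lemma~\ref{lem:del} and Theorem~\ref{thm:upper} give the upper bound, since $\log n\le C\log K$.

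For the lower bound, choose a dyadic $h$ with $4h\le1/M<8h$. The cubes of side $h$ containing the points $x_e$, with heights $h^\beta$, form a patch system. Use the family of Appendix~\ref{app:family} with $\epsilon=\epsilon_0$. Draw $\theta$ and a source $k^*$ uniformly and independently. Let $k^*$ sample from $F_{-\theta}$, and let all other sources sample from the true law $F_\theta$.

Condition on $k^*\in e$, which has probability $2/K$. One member of $e$ then reports draws from $\nu_{\epsilon h^\beta}$ at $x_e$, and the other reports draws from $\nu_{-\epsilon h^\beta}$. The two assignments are equally likely whatever the value of $\theta_e$. So the responses at $x_e$ are independent of $\theta_e$. By \eqref{eq:sep}, the average risk is at least
\[
\frac2K\cdot\frac{\kappa^2\epsilon^2h^{2\beta}}2\ge cK^{-1-4\beta}.
\]
This completes the proof. \qed

\end{document}
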